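# A SUFFICIENCY THEOREM AND THE METHOD OF MULTIPLIERS FOR VOLUME-PRESERVING LIPSCHITZ MAPS IN TWO AND THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The constraint $\det\nabla u=1$ is shown to be removable by a multiplier and a finite quadratic penalty. The setting is a multiple integral in two or three dimensions with prescribed boundary values. Comparison maps are uniformly close to a $C^1$ extremal, and their gradients obey an arbitrary fixed bound. A positive second variation and strong quasiconvexity are assumed only for variations that respect the constraint. For a one-to-one extremal these conditions are also necessary for a minimum with quadratic growth. If in addition the data and the extremal are smooth, they yield Hahn's lemma and the linear convergence of Hestenes' method of multipliers for large penalties. The main step is an optimal linear estimate for the distance from a compactly supported Lipschitz perturbation of the identity to the volume-preserving homeomorphisms.

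**1. Introduction.** Hestenes' method of multipliers [19] replaces a constrained problem by a sequence of free ones. It calls for a special kind of sufficiency theorem. The hypotheses should concern the constrained problem alone. The conclusion should concern the penalized problem, in a neighborhood that does not shrink when the multiplier and the data are perturbed. For simple integrals, the passage from a constrained Weierstrass condition to a free one is found in Hestenes [17], and the uniformity is supplied by Rupp's generalization [29] of Hahn's lemma. We prove a theorem of this kind for multiple integrals subject to $\det\nabla u=1$. This is the problem of incompressible elasticity, to which the method has long been applied numerically [13].

For a simple integral the Weierstrass condition is pointwise, and a velocity that nearly satisfies a constraint can be projected onto it. For a multiple integral the condition is Morrey's quasiconvexity, which is tested on whole maps. The pointwise projection of a gradient onto $\{\det P=1\}$ is in general not a gradient. Thus it is not evident that a condition tested on volume-preserving maps says anything about the maps admitted in the penalized problem. Theorem 2.3 supplies the link: a Lipschitz map equal to the identity outside a ball can be corrected to a volume-preserving bi-Lipschitz homeomorphism, at a cost proportional to the error in its Jacobian.

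In the absence of constraints, Hestenes [18] treated multiple integrals by the indirect method. Grabovsky and Mengesha proved sufficiency under quasiconvexity, first for comparison maps with bounded gradients [14] and then, under growth conditions, for unbounded ones [15]. Campos Cordero [6] gave another proof, and §§3 and 4 owe their plan to these papers. Bedford [3] considered constraints on the values of $u$. We know of no published sufficiency theorem in which quasiconvexity is assumed only along volume-preserving maps.

Theorem 2.3 is a counterpart for $SL(n)$ of the rigidity estimate of Friesecke, James and Müller [11] for $SO(n)$. The closest earlier result is that of Koumatos, Rindler and Wiedemann [20, Propositions 4.5 and 5.1]. For $1<p<n$ they correct the Jacobian at a cost $C\int|\det\nabla u-1|^{p/n}$, but the corrected map may be discontinuous. The difficulty of modifying continuous maps under a determinant constraint is discussed by Conti and Dolzmann [7]. Benešová and Kružík [4] treat planar bi-Lipschitz maps without a volume constraint. One cannot simply compose with a bi-Lipschitz solution of the Jacobian equation, since none need exist [5, 22].

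Throughout, $n=2$ or $3$, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $\mathfrak D$ is a metric space with metric $d$. Matrices carry the Euclidean norm and inner product $P:P'$. We write $Ju=\det\nabla u$, and $\|\cdot\|$ without a subscript is the $L^2$ norm. The functional is
$$I_z(u)=\int_\Omega f(x,u,\nabla u,z)\,dx,\qquad z\in\mathfrak D .$$
The integrand $f(x,u,P,z)$ and its first and second $(u,P)$-derivatives are continuous on $\overline\Omega\times\mathbb R^n\times\mathbb R^{n\times n}\times\mathfrak D$. An integrand given only for $\det P=1$ may be extended in any such way. No growth condition is imposed.

Let $\mathfrak V(L,\varepsilon)$ be the class of Lipschitz maps $\varphi:\mathbb R^n\to\mathbb R^n$ that vanish outside $\Omega$ and satisfy
$$|\nabla\varphi|\le L,\qquad|\varphi|\le\varepsilon .$$
As in [14], $L$ is arbitrary and $\varepsilon$ may depend on it. We make no claim about unbounded gradients, free boundaries, or dimensions above three.

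**2. The sufficiency theorems.** Given $z$ and a multiplier $\lambda\in C(\overline\Omega)$, put
$$F(x,u,P)=f(x,u,P,z)+\lambda(x)\det P .$$
A pair $(u,\lambda)$ with $u\in C^1(\overline\Omega;\mathbb R^n)$ is called a $z$-extremal if it satisfies the following condition.

(2.1) Euler equation: Along $u$, for all $\varphi\in H^1_0(\Omega;\mathbb R^n)$,
$$\int_\Omega(F_u\cdot\varphi+F_P:\nabla\varphi)\,dx=0 .$$

Fix a $z_0$-extremal $(u_0,\lambda_0)$ with $Ju_0=1$. From now on $F$ is formed with $z_0,\lambda_0$. A variation $\eta\in H^1_0(\Omega;\mathbb R^n)$ is called admissible if $\operatorname{cof}\nabla u_0:\nabla\eta=0$.

(2.2) Positive second variation: For each admissible $\eta\ne0$, along $u_0$,
$$I''(\eta)=\int_\Omega\big(F_{uu}[\eta,\eta]+2F_{uP}[\eta,\nabla\eta]+F_{PP}[\nabla\eta,\nabla\eta]\big)\,dx>0 .$$

(2.3) Constrained Weierstrass condition: For each $K$ there is $\tau>0$ with the following property. Let $x\in\overline\Omega$ and $A=\nabla u_0(x)$. If $\psi$ is a compactly supported Lipschitz map with $|\nabla\psi|\le K$ and $\det(A+\nabla\psi)=1$ almost everywhere, then
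$$\int_{\mathbb R^n}\big[f(x,u_0(x),A+\nabla\psi(y),z_0)-f(x,u_0(x),A,z_0)\big]\,dy\ge\tau\|\nabla\psi\|^2 .$$

THEOREM 2.1. *Consider the following statements.*

(a) *Conditions (2.2) and (2.3) hold.*

(b) *For each $L$ there are positive constants $c,\kappa,\varepsilon$ with this property. Let $(u,\lambda)$ be a $z$-extremal with*
$$d(z,z_0)+\|u-u_0\|_{C^1}+\|\lambda-\lambda_0\|_\infty\le\varepsilon .$$
*If $\varphi\in\mathfrak V(L,\varepsilon)$ and $v=u+\varphi$, then*
$$I_z(v)+\int_\Omega\Big[\lambda(Jv-Ju)+\frac c2(Jv-Ju)^2\Big]dx\ \ge\ I_z(u)+\kappa\|\nabla\varphi\|^2 .\tag{2.4}$$

(c) *For each $L$ there are positive constants $\kappa,\varepsilon$ such that*
$$I_{z_0}(u_0+\varphi)\ge I_{z_0}(u_0)+\kappa\|\nabla\varphi\|^2$$
*whenever $\varphi\in\mathfrak V(L,\varepsilon)$ and $J(u_0+\varphi)=1$ almost everywhere.*

*Then* (a) *implies* (b), *and* (b) *implies* (c). *If $u_0$ is one-to-one on $\overline\Omega$, all three are equivalent.*

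The comparison map $v$ in (b) need not preserve volume or orientation, and it need not be one-to-one.

For the second theorem fix $0<\nu<1$, and let $\mathfrak Y$ be the space of functions in $C^{1,\nu}(\overline\Omega)$ with mean zero. Adding a constant to a multiplier changes nothing, since $\int_\Omega Ju$ depends only on the boundary values of $u$.

THEOREM 2.2. *Let $\partial\Omega$ be smooth, and let the $(x,u,P)$-derivatives of $f$ through order four be continuous in all arguments. Suppose that $u_0\in C^{2,\nu}(\overline\Omega)$ is one-to-one on $\overline\Omega$, that $\lambda_0\in\mathfrak Y$, and that (2.2) and (2.3) hold. Given $L,N\ge1$, there are positive constants $\varepsilon,\delta,M$ and $c_0\ge2M$ such that the following holds for $d(z,z_0)<\delta$ in the fixed class $\mathfrak N=u_0+\mathfrak V(L,\varepsilon)$.*

(i) *The functional $I_z$ has exactly one minimizer $u_z$ among the maps in $\mathfrak N$ with Jacobian one. It is a $z$-extremal with a multiplier $\lambda_z$. The pair $(u_z,\lambda_z)\in C^{2,\nu}\times\mathfrak Y$ is continuous in $z$ and equals $(u_0,\lambda_0)$ at $z_0$.*

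(ii) *Let $c\ge c_0$, and let $\mu_0\in\mathfrak Y$ satisfy $\|\mu_0-\lambda_z\|_{\mathfrak Y}\le N$. In the iteration*
$$v_{k+1}=\operatorname*{argmin}_{v\in\mathfrak N}\Big\{I_z(v)+\int_\Omega\Big[\mu_k(Jv-1)+\frac c2(Jv-1)^2\Big]dx\Big\},\qquad \mu_{k+1}=\mu_k+c(Jv_{k+1}-1),$$
*each minimizer exists and is unique, and for $k\ge1$*
$$\|v_k-u_z\|_{C^{2,\nu}}+\|\mu_k-\lambda_z\|_{\mathfrak Y}\le(M/c)^k\|\mu_0-\lambda_z\|_{\mathfrak Y}.$$

Part (i) is Hahn's lemma for this problem. The case $\mu_0=0$, $k=1$ of part (ii) says that a slightly compressible body has a classical local minimizer within $O(1/c)$ of the incompressible one.

Both theorems rest on the next result, in which $B_R$ is the open ball of radius $R$ about the origin.

THEOREM 2.3. *Let $n=2$ or $3$, $1<p<\infty$, and $L\ge2$. There is a constant $C=C(L,p)$ with this property. Let $u:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $|\nabla u|\le L$, and equal to the identity outside $B_R$. Put $m=\int|Ju-1|^p$. Then there is a $C$-bi-Lipschitz homeomorphism $v$ of $\mathbb R^n$, equal to the identity outside $B_{R+Cm^{1/n}}$, such that $Jv=1$ almost everywhere and*
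$$\int_{\mathbb R^n}|\nabla v-\nabla u|^p\le C\int_{\mathbb R^n}|Ju-1|^p .\tag{2.5}$$

The rate is optimal, since $|Ju-1|=|Ju-Jv|\le C'|\nabla u-\nabla v|$. We assume Theorem 2.3 in §§3–5 and prove it in §§6–9.

**3. The Weierstrass condition.** In this section the constraint is removed from (2.3). For $x\in\overline\Omega$ and $A=\nabla u_0(x)$, define
$$E(x,P)=F(x,u_0(x),A+P)-F(x,u_0(x),A)-F_P(x,u_0(x),A):P,$$
$$D(x,P)=\det(A+P)-1 .$$

THEOREM 3.1. *Assume (2.3). Given $L$, there are positive constants $c_1,\tau_1,\varepsilon_1,C$ such that $H=E+c_1D^2$ has two properties. First, for $x\in\overline\Omega$ and every compactly supported Lipschitz $\varphi$ with $|\nabla\varphi|\le L+1$,*
$$\int_{\mathbb R^n}H(x,\nabla\varphi(y))\,dy\ge4\tau_1\|\nabla\varphi\|^2 .\tag{3.1}$$
*Second, for $\varphi\in\mathfrak V(L,\varepsilon_1)$,*
$$\int_\Omega H(x,\nabla\varphi(x))\,dx\ge\tau_1\|\nabla\varphi\|^2-C\|\varphi\|^2 .\tag{3.2}$$

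To prove (3.1), apply Theorem 2.3 with $p=2$ to $u(y)=y+A^{-1}\varphi(y)$, for which $Ju-1=D(x,\nabla\varphi)$. Put $\psi(y)=A(v(y)-y)$ and $\Delta=\|D(x,\nabla\varphi)\|$. Then $\psi$ has compact support and
$$\det(A+\nabla\psi)=1,\qquad|\nabla\psi|\le K,\qquad\|\nabla\psi-\nabla\varphi\|\le C\Delta,$$
with $K,C$ independent of $x$ and $\varphi$. Since $\int\nabla\psi=0$, condition (2.3) gives $\int E(x,\nabla\psi)\ge\tau\|\nabla\psi\|^2$. On bounded sets of matrices,
$$|E(x,P)-E(x,P')|\le C(|P|+|P'|)|P-P'| .$$
Consequently
$$\int E(x,\nabla\varphi)\ge\tau\|\nabla\varphi\|^2-C(\|\nabla\varphi\|+\Delta)\Delta\ge\frac\tau2\|\nabla\varphi\|^2-c_1\Delta^2 .$$
This is (3.1) with $\tau_1=\tau/8$.

Next, $H$ and $H_P$ vanish at $P=0$, and $H_{PP}$ is continuous. Hence there are $C_2,s>0$ such that, for $|P|\le L+1$ and $|x-x'|\le2s$,
$$|H(x,P)|\le C_2|P|^2,\qquad|H(x,P)-H(x',P)|\le\tau_1|P|^2 .$$
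Choose $\beta\in(0,1)$ with $n\beta(4\tau_1+3C_2)\le2\tau_1$. Divide space into a grid of cubes $Q$ of side $s$. Let $T$ be the union of the shells $Q\setminus(1-\beta)Q$, where $tQ$ always denotes the concentric dilate of $Q$. By averaging over translations, we may place the grid so that $\int_T|\nabla\varphi|^2\le n\beta\|\nabla\varphi\|^2$.

Take cutoffs $0\le\chi_Q\le1$ supported in $Q$ and equal to one on $(1-\beta)Q$, with $|\nabla\chi_Q|\le C_3$. If $\varepsilon_1=1/C_3$, then (3.1) applies to $\chi_Q\varphi$. For each $Q$ that meets $\Omega$, freeze $x$ at a point of $Q\cap\Omega$ to obtain
$$\int_{Q\cap\Omega}H(x,\nabla\varphi)\ge4\tau_1\int_{Q\setminus T}|\nabla\varphi|^2-\tau_1\int_Q|\nabla\varphi|^2-3C_2\int_{Q\cap T}|\nabla\varphi|^2-2C_2C_3^2\int_Q|\varphi|^2 .$$
Summation over $Q$ proves (3.2).

**4. The proof of Theorem 2.1.** Clearly (b) implies (c). We derive (b) from (a) by Hestenes' indirect method.

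Suppose (b) fails for some $L$. Take $c=k$ and $\kappa=\varepsilon=1/k$. We obtain $z_k\to z_0$, $z_k$-extremals $(u_k,\lambda_k)\to(u_0,\lambda_0)$ in $C^1\times C$, and $\varphi_k\in\mathfrak V(L,1/k)$ for which (2.4) is false. In particular $\alpha_k=\|\nabla\varphi_k\|>0$. Along a subsequence, $\eta_k=\varphi_k/\alpha_k$ converges to some $\eta$ weakly in $H^1_0$ and strongly in $L^2$.

Expand $f(\cdot,z_k)+\lambda_k\det$ about $u_k$ by Taylor's formula. The linear term integrates to zero by (2.1). The second derivatives converge to those of $F$ uniformly on compact sets. With $D_k=J(u_k+\varphi_k)-Ju_k$, we find
$$\alpha_k^{-2}\int_\Omega E(x,\nabla\varphi_k)+T_k+\frac k2\alpha_k^{-2}\|D_k\|^2\le o(1),$$
where
$$T_k=\int_\Omega\int_0^1(1-s)\big(F_{uu}[\eta_k,\eta_k]+2F_{uP}[\eta_k,\nabla\eta_k]\big)\,ds\,dx$$
and the derivatives are taken at $(x,u_0,\nabla u_0+s\nabla\varphi_k)$.

The first two terms are bounded, so $\|D_k\|=o(\alpha_k)$. Also $|D_k-D(x,\nabla\varphi_k)|\le C|\nabla u_k-\nabla u_0||\nabla\varphi_k|$. Let $H$ be given by Theorem 3.1 for the bound $L+1$. It follows that
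$$\|D(x,\nabla\varphi_k)\|=o(\alpha_k),\qquad\limsup\Big[\alpha_k^{-2}\int_\Omega H(x,\nabla\varphi_k)+T_k\Big]\le0 .\tag{4.1}$$

If $\eta=0$, then $T_k\to0$, and (3.2) contradicts (4.1). So $\eta\ne0$, and $\alpha_k=\|\varphi_k\|/\|\eta_k\|\to0$. We may assume that $\nabla\varphi_k\to0$ almost everywhere. Then
$$T_k\to\frac12\int_\Omega\big(F_{uu}[\eta,\eta]+2F_{uP}[\eta,\nabla\eta]\big).\tag{4.2}$$
For $|P|\le L$ we have $|D(x,P)-\operatorname{cof}\nabla u_0:P|\le C|P|^2$. By (4.1), $\operatorname{cof}\nabla u_0:\nabla\eta_k\to0$ in $L^1$. Hence $\eta$ is admissible.

Let $\zeta\in C_c^\infty(\Omega;\mathbb R^n)$. In the identity
$$H(x,P+P')=H(x,P)+H(x,P')+\int_0^1\!\!\int_0^1H_{PP}(x,sP+tP')[P,P']\,ds\,dt$$
take $P=\nabla(\varphi_k-\alpha_k\zeta)$ and $P'=\alpha_k\nabla\zeta$. For large $k$, (3.2) applies to $\varphi_k-\alpha_k\zeta$. The coefficients of the last term converge boundedly almost everywhere. Therefore
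$$\liminf\alpha_k^{-2}\int_\Omega H(x,\nabla\varphi_k)\ge-C\|\eta-\zeta\|^2+\int_\Omega H_{PP}(x,0)\big[\nabla\eta-\tfrac12\nabla\zeta,\nabla\zeta\big].$$
Let $\zeta\to\eta$ in $H_0^1$. Because $\eta$ is admissible, the right side tends to $\frac12\int F_{PP}[\nabla\eta,\nabla\eta]$. With (4.1) and (4.2), this gives $I''(\eta)\le0$, contrary to (2.2). Thus (a) implies (b).

Now assume (c), and let $u_0$ be one-to-one on $\overline\Omega$. Let $\xi$ be a compactly supported Lipschitz map with $|\nabla\xi|\le K'$ and $\det(\mathrm{Id}+\nabla\xi)=1$. For $x_0\in\Omega$ and small $r$, statement (c) applies, with $L=K'\max|\nabla u_0|$, to
$$\varphi(x)=r\,\xi\big((u_0(x)-u_0(x_0))/r\big).$$
Substitute $y=(u_0(x)-u_0(x_0))/r$, divide by $r^n$, and let $r\to0$. With $A=\nabla u_0(x_0)$ we obtain
$$\int\big[f(x_0,u_0(x_0),A+\nabla\xi A,z_0)-f(x_0,u_0(x_0),A,z_0)\big]\,dy\ge\kappa\|\nabla\xi A\|^2 .$$
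By continuity this holds for $x_0\in\overline\Omega$. The choice $\xi=\psi\circ A^{-1}$, $K'=K\max|(\nabla u_0)^{-1}|$ gives (2.3).

Finally, let $\xi\in C_c^\infty(u_0(\Omega);\mathbb R^n)$ have divergence zero, and let $\Phi_t$ be its flow. Apply (c), with $L=1$, to $\varphi_t=\Phi_t\circ u_0-u_0$. We have $\varphi_t/t\to\eta=\xi\circ u_0$ in $C^1$. Since the Jacobian is unchanged, the increment of $I_{z_0}$ equals that of $\int F$. By (2.1), $I''(\eta)\ge2\kappa\|\nabla\eta\|^2$. Such fields $\xi$ are dense among the divergence-free $H_0^1$ fields on the Lipschitz domain $u_0(\Omega)$ [12, §III.4]. As $\operatorname{cof}\nabla u_0:\nabla\eta=(\operatorname{div}\xi)\circ u_0$, condition (2.2) follows. The theorem is proved.

**5. The family of extremals.** We now prove Theorem 2.2. This use of the implicit function theorem is standard in incompressible elasticity; compare Le Dret [21].

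Let $\mathfrak X$ be the space of $C^{2,\nu}$ maps vanishing on $\partial\Omega$. To $(\varphi,\lambda)\in\mathfrak X\times\mathfrak Y$ and $z$ assign the Euler expression of $(u_0+\varphi,\lambda)$, which lies in $C^\nu$, and the function $J(u_0+\varphi)-1\in\mathfrak Y$. This mapping and its $(\varphi,\lambda)$-derivative are continuous. Its linearization at $(0,\lambda_0,z_0)$ sends $(\eta,\mu)$ to $(g,\zeta)$, where for all test fields $\xi$
$$I''(\eta,\xi)+\int_\Omega\mu\operatorname{cof}\nabla u_0:\nabla\xi=\int_\Omega g\cdot\xi,\qquad\operatorname{cof}\nabla u_0:\nabla\eta=\zeta .\tag{5.1}$$

We check that this is an isomorphism. Putting $\varphi=t\eta$ in (2.4) and letting $t\to0$ shows that
$$I''(\eta)+c\|\operatorname{cof}\nabla u_0:\nabla\eta\|^2\ge2\kappa\|\nabla\eta\|^2\quad\text{on }H^1_0 .$$
The substitution $\mu=\mu'+c\operatorname{cof}\nabla u_0:\nabla\eta$ replaces $I''$ in (5.1) by this coercive form. In the variable $y=u_0(x)$, the system becomes the Stokes system with that form in place of the Dirichlet integral.

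Join the two forms by a segment. All the resulting forms are uniformly coercive, so the systems are injective and satisfy the strong Legendre–Hadamard condition. They are therefore elliptic in the sense of [2]. The Dirichlet condition is complementing, because a decaying exponential solution of the homogeneous half-space problem has zero energy and hence vanishes. The Schauder estimates of [2, §9] thus hold uniformly along the segment, and injectivity and compactness remove their lower order terms. The Stokes system is an isomorphism in these spaces [12, §IV.7]. By the method of continuity, so is (5.1).

The implicit function theorem now gives $\delta,M>0$ and a continuous family of $z$-extremals
$$(u(z,\zeta),\lambda(z,\zeta)),\qquad Ju(z,\zeta)=1+\zeta,$$
for $d(z,z_0)<\delta$ and $\|\zeta\|_{\mathfrak Y}\le\delta$. The family is Lipschitz in $\zeta$ with constant $M/2$ for the sum of the norms.

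Apply Theorem 2.1(b) with the bound $L+1$, and call its radius $2\varepsilon$, where we may assume $\varepsilon\le1$. Diminish $\delta$ so that
$$d(z,z_0)+\|u(z,\zeta)-u_0\|_{C^1}+\|\lambda(z,\zeta)-\lambda_0\|_\infty\le\varepsilon .$$
Then each $u(z,\zeta)$ lies in $\mathfrak N$, and it satisfies (2.4) for every $v\in\mathfrak N$ and all $c$ above a fixed constant. Taking $\zeta=0$ proves (i).

Let $c_0$ exceed that constant and $2M+2N/\delta$. If $c\ge c_0$ and $\|\mu-\lambda_z\|_{\mathfrak Y}\le N$, the map $\zeta\mapsto(\lambda(z,\zeta)-\mu)/c$ is a contraction of the $\delta$-ball of $\mathfrak Y$ into itself. Its fixed point satisfies $\|\zeta\|_{\mathfrak Y}\le2\|\mu-\lambda_z\|_{\mathfrak Y}/c$. Put $v^+=u(z,\zeta)$ and $\mu^+=\lambda(z,\zeta)=\mu+c\zeta$. Then
$$\|v^+-u_z\|_{C^{2,\nu}}+\|\mu^+-\lambda_z\|_{\mathfrak Y}\le(M/c)\|\mu-\lambda_z\|_{\mathfrak Y}.$$
For $t=Jv-1$ we have
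$$\mu t+\frac c2t^2=\mu\zeta+\frac c2\zeta^2+\mu^+(t-\zeta)+\frac c2(t-\zeta)^2 .$$
By (2.4), $v^+$ is therefore the unique minimizer in $\mathfrak N$ of the penalized functional with multiplier $\mu$. Induction proves (ii).

**6. A volume-preserving comparison map.** Here Theorem 2.3 is reduced to two lemmas. Fix $p$ and put $q=p+2$, so that $q>n$. We use the following known facts.

(F1) Let $u\in W^{1,q}_{\rm loc}$ be continuous. For measurable $X$,
$$\int_X|Ju|=\int\#(X\cap u^{-1}(y))\,dy .$$
If $u$ is the identity outside a ball, then for almost every $y$ the set $u^{-1}(y)$ is finite, $Ju\ne0$ on it, and the signs of $Ju$ there have sum one. Jacobians are weakly continuous on $W^{1,q}$. See [10].

(F2) A Lipschitz map $u$ on a domain with $Ju\ge1/2$ is quasiregular, and hence open by Reshetnyak's theorem. If almost every point has at most one preimage, $u$ is therefore one-to-one. Its inverse is then quasiconformal with gradient $(\nabla u)^{-1}\circ u^{-1}$, and so is locally Lipschitz. See [27]. With (F1), this shows that a map of $\mathbb R^n$ with $|\nabla u|\le K$ and $Ju\ge1/2$, equal to the identity outside a ball, is a $C(K)$-bi-Lipschitz homeomorphism.

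(F3) Let $B$ be a fixed open ball or cube, and let $\theta\in C_c^\infty(B)$ have integral one. Bogovskiĭ's operator $\mathfrak B$ maps $C_c^\infty(B)$ into $C_c^\infty(B;\mathbb R^n)$, and $\operatorname{div}\mathfrak Bg=g-\theta\int g$. It is pseudodifferential of order $-1$ [8]. In particular $\|\mathfrak Bg\|_{C^1}\le C\|g\|_{C^1}$. Also $\nabla\mathfrak B$ is a Calderón–Zygmund operator, so that
$$\|\nabla\mathfrak Bg\|_{L^s}\le C(p)\,s\,\|g\|_{L^s},\qquad p\le s<\infty .$$

The two lemmas are proved in §9 and §7, respectively.

LEMMA 6.1. *Let $L\ge2$ and $0<\gamma\le1/2$. Let $u\in W^{1,q}_{\rm loc}(\mathbb R^n;\mathbb R^n)$ be continuous and equal to the identity outside $B_R$, and suppose*
$$m=\int\big[|Ju-1|^p+(|\nabla u|-L)_+^q\big]<\infty .$$
*There are an open set $G\subset B_{R+Cm^{1/n}}$ with $|G|\le Cm$ and a Lipschitz map $\tilde u$, equal to $u$ off $G$, such that $|\nabla\tilde u|\le C$ and $|J\tilde u-1|\le\gamma$ almost everywhere. If $Ju=1$ almost everywhere, then $J\tilde u=1$ almost everywhere. Here $C=C(L,p,\gamma)$.*

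LEMMA 6.2. *There are $\gamma_0\in(0,1/2]$ and $C$, depending only on $p$, with this property. Let $b$ be measurable and vanish outside a ball $B$, with $\int b=0$ and $|b|\le\gamma_0$. Then there is a continuous $w\in W^{1,q}_{\rm loc}$, equal to the identity outside $B$, such that $Jw=1+b$ and*
$$\int\big(|\nabla w-\mathrm{Id}|^p+|\nabla w-\mathrm{Id}|^q\big)\le C\int|b|^p .\tag{6.1}$$

To prove Theorem 2.3, apply Lemma 6.1 to $u$ with $\gamma=\gamma_0/2$, and call the result $u_1$. It is $C$-bi-Lipschitz by (F2). Since $\nabla u_1=\nabla u$ almost everywhere off $G$,
$$\int\big(|\nabla u_1-\nabla u|^p+|Ju_1-1|^p\big)\le Cm .$$
The function $b=J(u_1^{-1})-1$ vanishes outside $B_{R+Cm^{1/n}}$, and has integral zero because $u_1$ maps that ball onto itself. Moreover $|b|\le\gamma_0$ and $\int|b|^p\le Cm$. Let $w$ be given by Lemma 6.2, and put $u_2=w\circ u_1$. Then $Ju_2=1$, and a change of variables in (6.1) gives
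$$\int\big(|\nabla u_2-\nabla u_1|^p+|\nabla u_2-\nabla u_1|^q\big)\le Cm .$$

The map $u_2$ need not be Lipschitz. However, if $L_1=L_1(L,p)\ge2$ bounds $|\nabla u_1|$, then $\int(|\nabla u_2|-L_1)_+^q\le Cm$. A second application of Lemma 6.1 gives a $C$-Lipschitz map $v$ with $Jv=1$, equal to $u_2$ off a set of measure at most $Cm$. On that set $|\nabla v-\nabla u_1|\le C$. Hence $\int|\nabla v-\nabla u_1|^p\le Cm$, and (2.5) follows. The radius has twice increased by at most $Cm^{1/n}$, and $v$ is bi-Lipschitz by (F2). This proves Theorem 2.3.

**7. The Jacobian equation.** We prove Lemma 6.2 by a variant of Moser's flow [24], in which the divergence equation is solved anew at each time. For Hölder continuous solutions with bounded data, see Rivière and Ye [28].

By scaling, let $B$ be the unit ball. Suppose first that $b\in C_c^\infty(B)$, and put $g_t=b/(1+tb)$. For an integer $N$ let $t_k=k/N$. Define diffeomorphisms $\Phi_t$, starting from the identity, by
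$$\partial_t\Phi_t=X_t\circ\Phi_t,\qquad X_t=\mathfrak B(g_{t_k}\circ\Phi_{t_k}^{-1})\quad\text{for }t_k\le t<t_{k+1}.$$
On this interval
$$\operatorname{div}X_t=g_{t_k}\circ\Phi_{t_k}^{-1}-c_k\theta,\qquad c_k=\int g_{t_k}\circ\Phi_{t_k}^{-1}.\tag{7.1}$$
If $\gamma_0$ is small, then $|\operatorname{div}X_t|\le1/2$, and so $1/2\le J\Phi_t\le2$.

Put $A(x)=\int_0^1|\nabla X_t(\Phi_t(x))|\,dt$. Minkowski's inequality, (F3), and the bounds on $J\Phi_t$ give
$$\|A\|_{L^s}\le C_1s\|b\|_{L^s},\qquad s\ge p .$$
By Gronwall's inequality, both $|\nabla\Phi_t-\mathrm{Id}|$ and $|(\nabla\Phi_t)^{-1}-\mathrm{Id}|$ are at most $e^A-1$. Furthermore
$$\int\big[(e^A-1)^p+(e^A-1)^q\big]\le2\int A^pe^{qA}\le2\sum_{j\ge0}\frac{(q\gamma_0)^j\,[C_1(p+j)]^{p+j}}{j!}\int|b|^p .$$
We fix $\gamma_0$ with $eqC_1\gamma_0<1$, so that the series converges. Then $\Phi_1$ satisfies (6.1). Also the maps $\Phi_t^{-1}$ are bounded in $W^{1,q}(B)$, and hence equicontinuous, uniformly in $t$ and $N$.

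The fields $X_t$ are uniformly bounded by (F3) and Morrey's inequality. Thus $|\Phi_t-\Phi_{t_k}|\le C/N$ on $[t_k,t_{k+1}]$, and $\Phi_{t_k}^{-1}\circ\Phi_t$ tends uniformly to the identity as $N\to\infty$. By (7.1),
$$\partial_t\log J\Phi_t=g_t+o(1)-c_k\,\theta\circ\Phi_t .$$
Since $\int b=0$,
$$c_k=\int g_{t_k}(J\Phi_{t_k}-1-t_kb).$$
Let $\Delta(t)$ be the supremum of $|J\Phi_s-1-sb|$ over $B$ and $s\le t$. As $\int_0^tg_s\,ds=\log(1+tb)$, we obtain $\Delta(t)\le o(1)+C\int_0^t\Delta$. Hence $J\Phi_1\to1+b$ uniformly.

For general $b$, shrink the support by a dilation and mollify. This gives $b_j\in C_c^\infty(B)$ with integral zero, $|b_j|\le\gamma_0$, and $b_j\to b$ in $L^p$. Choose maps $w_j$ as above with $|Jw_j-1-b_j|\le1/j$. A subsequence converges weakly in $W^{1,q}(B)$. The limit has Jacobian $1+b$ by (F1), and satisfies (6.1) by convexity. The lemma is proved.

**8. Auxiliary lemmas.** The proof of Lemma 6.1 requires two theorems from topology. The second is the source of the restriction on the dimension.

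(F4) (Edwards and Kirby [9, Theorem 5.1].) Let $A\subset V\subset\mathbb R^n$, with $A$ compact and $V$ open, and let $\varepsilon>0$. Every topological embedding of $V$ in $\mathbb R^n$ that is sufficiently close to the identity in the uniform norm agrees on $A$ with a homeomorphism of $\mathbb R^n$ that moves no point more than $\varepsilon$.

(F5) (Moise [23], Munkres [25]; see also [16, 26].) Let $n\le3$. A topological embedding of an open subset of $\mathbb R^n$ in $\mathbb R^n$ can be uniformly approximated by smooth embeddings. If it is already a smooth embedding near a compact set $A$, the approximations may be taken to agree with it on $A$.

Let $Q_0$ be the closed unit cube centered at the origin, and put $a=100L^3$. Let $\mathfrak E$ be the set of $L^2$-bi-Lipschitz maps $e:5Q_0\to\mathbb R^n$ with $e(0)=0$ and $Je=1$ almost everywhere. This set is compact in the uniform norm, and its members preserve orientation.

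LEMMA 8.1. *Let $k$ be continuous and locally one-to-one on an open set $U\subset\mathbb R^n$, and let it move no point more than $\eta>0$. If the closed ball of radius $3\eta$ about $x$ lies in $U$, then $x$ is the only preimage of $k(x)$, and $k$ preserves orientation at $x$.*

Every preimage lies within $2\eta$ of $x$. The linear homotopy to the identity shows that $k$ has degree one on the ball with respect to $k(x)$. The local degree of $k$ is constant on the ball and equals $\pm1$. Both assertions follow.

LEMMA 8.2. *Given $\eta>0$, there is $\delta>0$ with this property. Let $u\in W^{1,q}(B_{4a})$ be continuous, with $u(0)=0$, and one-to-one off a measurable set $S$. Suppose that the mean over $B_{4a}$ of*
$$g=|Ju-1|^p+(|\nabla u|-L)_+^q+1_S\tag{8.1}$$
*is at most $\delta$. Then $|u-e|\le\eta$ on $5Q_0$ for some $e\in\mathfrak E$.*

Write $B=B_{4a}$, and consider maps $u_k$ and sets $S_k$ for which the mean tends to zero. A subsequence converges weakly in $W^{1,q}$, and uniformly on $\overline B$, to a map $e$ with $|\nabla e|\le L$ and $Je=1$. It suffices to show that the restriction of $e$ to $5Q_0$ belongs to $\mathfrak E$. By (F1),
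$$|u_k(B)|\ge\int_{B\setminus S_k}|Ju_k|\to|B| .$$
Every neighborhood of $e(\overline B)$ eventually contains $u_k(B)$, and $e(\partial B)$ is a null set. Hence $|e(B)|\ge|B|=\int_BJe$. By (F1), almost every point has at most one preimage in $B$.

By (F2), $e$ is one-to-one on $B$, and its inverse is locally $L^2$-Lipschitz. Lifting segments that start at the origin shows that $e(B)$ contains $B_{4a/L^2}$. The inverse is $L^2$-Lipschitz on this convex set, which contains $e(5Q_0)$. This proves the lemma.

Call a family of smooth local diffeomorphisms $h$ of an open set *bounded* if $(\nabla h)^{-1}$ and each derivative $\nabla^ih$, $i\ge0$, are uniformly bounded over the set and the family.

LEMMA 8.3. *Let $A\subset U\subset\operatorname{int}3Q_0$, with $A$ compact and $U$ open, and let $\varepsilon>0$. There is $\eta>0$ such that to every bounded family $\mathfrak H$ on $U$ there corresponds a bounded family $\mathfrak H'$ on $\operatorname{int}3Q_0$ with the following property. If $h\in\mathfrak H$, $e\in\mathfrak E$, and $|h-e|\le\eta$ on $U$, then some $h'\in\mathfrak H'$ satisfies $h'=h$ on $A$ and $|h'-e|\le\varepsilon$ on $\operatorname{int}3Q_0$.*

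It is essential that $\eta$ does not depend on $\mathfrak H$. Choose a compact set $A_1$ and an open set $V$ with $A\subset\operatorname{int}A_1$ and $A_1\subset V\Subset U$.

First consider any smooth local diffeomorphism $h$ of $U$ with $|h-e|\le\eta<L^{-2}$. For $x\in3Q_0$, the set $e(5Q_0)$ contains the open ball of radius $L^{-2}$ about $e(x)$, by invariance of domain. Thus $k=e^{-1}\circ h$ is defined on $U$ and moves no point more than $L^2\eta$. For small $\eta$, Lemma 8.1 shows that $k$ embeds $V$. By (F4), after $\eta$ is diminished, $k$ agrees on $A_1$ with a homeomorphism $\tilde k$ of $\mathbb R^n$ that moves no point more than $\min(1/2,\varepsilon/4L^2)$. These restrictions on $\eta$ involve only $A,U,\varepsilon,L$.

The map $e\circ\tilde k$ embeds $\operatorname{int}4Q_0$ and equals $h$ on $A_1$. By (F5) there is a smooth embedding $h'$ of $\operatorname{int}4Q_0$ with
$$h'=h\ \text{ on }A,\qquad|h'-e|\le\varepsilon/2 .\tag{8.2}$$

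To obtain uniform bounds, replace $\mathfrak H$ by its closure in $C^\infty_{\rm loc}(U)$, which is bounded and compact. The pairs $(h,e)\in\mathfrak H\times\mathfrak E$ with $|h-e|\le\eta$ form a compact set. Take $\chi\in C_c^\infty(U)$ equal to one on $A$. For one such pair $(h_*,e_*)$ choose $h_*'$ as in (8.2). For all pairs $(h,e)$ in a small neighborhood of it, the maps
$$h'=h_*'+\chi(h-h_*)$$
form a bounded family on $\operatorname{int}3Q_0$, agree with $h$ on $A$, and satisfy $|h'-e|\le\varepsilon$. Finitely many such neighborhoods cover the set of pairs, and the lemma follows.

**9. The proof of Lemma 6.1.** As in the Lipschitz truncation of Acerbi and Fusco [1], we discard $u$ where a maximal function is large. We refill that set with a local diffeomorphism, using the finiteness idea of Carleson as developed by Tukia and Väisälä [30]. We then adjust the Jacobian by Moser's flow. Constants depend only on $L,p,\gamma$.

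*The exceptional set.* Let $S$ consist of the points $x\in B_R$ such that $u(x)=u(x')$ for some $x'\ne x$. It is a countable union of compact sets, and $u$ is one-to-one off $S$. Let $N(y)$ count the preimages of $y$, and $N_-(y)$ those where $Ju<0$. By (F1), $N=1+2N_-$ almost everywhere. Thus $N\le3N_-$ where $N\ge2$, and
$$\int_S|Ju|\le3\int N_-=3\int(Ju)_-\le3m .$$
It follows that $|S|\le2\int_S|Ju|+|\{Ju<1/2\}|\le Cm$.

The function $g$ of (8.1) therefore has integral at most $Cm$, and it vanishes outside $B_R$. For a small $\delta$ to be chosen, let $G$ be the union of the open balls on which the mean of $g$ exceeds $\delta$. The maximal inequality gives $|G|\le Cm/\delta$. Each of these balls meets $B_R$ and has volume at most $Cm/\delta$, so $G$ lies in a ball of the required radius.

Almost everywhere off $G$ we have $g\le\delta$. On every open ball that meets $G^c$, the mean of $|\nabla u|^q$ is at most $C$. By Morrey's inequality, the restriction of $u$ to $G^c$ is $C$-Lipschitz.

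Put $r(x)=\operatorname{dist}(x,G^c)$. Decompose $G$ into the maximal closed dyadic cubes $Q$ whose side $\ell$ satisfies $\operatorname{dist}(Q,G^c)\ge a\ell$. Then $\operatorname{dist}(Q,G^c)\le3a\ell$, and
$$\ell\le r\le4a\ell\quad\text{on }10Q .$$
If $10Q$ meets $10Q'$, the two sides differ by a factor of at most two. The ball of radius $4a\ell$ about the center $x_Q$ of $Q$ meets $G^c$. Hence Lemma 8.2 applies to
$$u_Q(y)=\big(u(x_Q+\ell y)-u(x_Q)\big)/\ell .$$
By rescaling at $Q$ we mean this change of variables in the domain and the range.

*Filling the exceptional set.* We claim that for small $\delta$ there is a smooth map $h$ on $G$ with $Jh>0$ and
$$|h-u|\le r,\qquad|(\nabla h)^{-1}|\le C,\qquad r^{i-1}|\nabla^ih|\le C_i\quad(i\ge1).\tag{9.1}$$

Divide the cubes into classes $1,\dots,M$, with $M=M(n)$, so that the cubes $2Q$ in each class are disjoint. Put $t_j=2-j/2M$. Let $U_j$ be the union of the interiors of $t_jQ$ over the classes $1,\dots,j$. Then $U_0=\emptyset$ and $U_M=G$. For $Q$ in class $j$, define
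$$A=2Q\cap\bigcup_{\operatorname{class}Q'<j}t_jQ',\qquad U=U_{j-1}\cap\operatorname{int}3Q .$$
The set $A$ is a compact subset of $U$. After rescaling at $Q$, the pair $(A,U)$ belongs to a finite list that depends only on $n$.

We choose the tolerances in descending order. Put $\varepsilon_M=1/(20aL^2)$. Given $\varepsilon_j$, let $\eta_j$ serve in Lemma 8.3 for $\varepsilon=\varepsilon_j/2$ and for every pair in the list. Put
$$\varepsilon_{j-1}=\min(\varepsilon_j/2,\ \eta_j/5a).$$
By Lemma 8.2, take $\delta$ so small that each $u_Q$ is within $\varepsilon_0$ of some $e_Q\in\mathfrak E$ on $5Q_0$.

We now construct, in ascending order, local diffeomorphisms $h_j$ on $U_j$ with $|h_j-u|\le\varepsilon_jr$ and with derivative bounds of the form (9.1). Suppose $h_{j-1}$ is given, and let $Q$ be in class $j$. After rescaling, the restriction of $h_{j-1}$ to $U$ differs from $e_Q$ by at most $4a\varepsilon_{j-1}+\varepsilon_0\le\eta_j$. It lies in a bounded family that is independent of $u$ and $Q$. Lemma 8.3 gives a map $h'$ within $\varepsilon_j/2+\varepsilon_0\le\varepsilon_j$ of $u_Q$.

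Undo the rescaling, and let $h_j=h'$ on $\operatorname{int}t_jQ$. On the interiors of the cubes $t_jQ'$ of earlier classes, let $h_j=h_{j-1}$. The two definitions agree where they overlap, because the overlap lies in $A$. This completes the induction.

The map $h=h_M$ satisfies (9.1). After rescaling at any $Q$, the map $e_Q^{-1}\circ h$ moves no point of $3Q_0$ more than $5a\varepsilon_ML^2=1/4$. By Lemma 8.1, $Jh>0$ on $Q$. The claim is proved.

*Adjusting the Jacobian.* Put $\rho=Jh$. Then $1/C\le\rho\le C$ and $|\nabla\rho|\le C/r$. Take a nonnegative partition of unity $\phi_Q\in C_c^\infty(\operatorname{int}2Q)$ on $G$, with $|\nabla\phi_Q|\le C/\ell$ and $\int\phi_Q\ge\ell^n/C$. Define
$$\theta_Q=\phi_Q\Big/\int\phi_Q,\qquad J_Q=\int\theta_Q\,Ju,\qquad\sigma=\sum_QJ_Q\phi_Q .$$
We have $|J_Q-1|\le C\delta^{1/p}$, with $C$ independent of $\delta$. Our last requirement on $\delta$ is that this bound and $\delta^{1/p}$ be at most $\gamma$. Then $|\sigma-1|\le\gamma$ and $|\nabla\sigma|\le C/r$. If $Ju=1$ almost everywhere, then $\sigma=1$.

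We seek a smooth field $Z$ on $G$ with
$$\operatorname{div}Z=\rho-\sigma,\qquad|Z|\le Cr,\qquad|\nabla Z|\le C .\tag{9.2}$$
Piola's identity gives $\rho-Ju=\operatorname{div}Y$ in distributions on $G$, where
$$Y=\int_0^1\big[\operatorname{cof}(\nabla u+s(\nabla h-\nabla u))\big]^T(h-u)\,ds .$$
By (9.1) and the bound on the mean of $|\nabla u|^q$, we have $\int_{2Q}|Y|\le C\ell^{n+1}$. Set
$$\beta_{QQ'}=\int(\phi_Q\nabla\phi_{Q'}-\phi_{Q'}\nabla\phi_Q)\cdot Y+(J_Q-J_{Q'})\int\phi_Q\phi_{Q'} .$$
These numbers are antisymmetric in $Q,Q'$. They vanish unless $2Q$ meets $2Q'$, and are bounded by $C\ell^n$. Moreover
$$\sum_{Q'}\beta_{QQ'}=-\int\nabla\phi_Q\cdot Y+\int\phi_Q(Ju-\sigma)=\int\phi_Q(\rho-\sigma).$$
Consequently the functions
$$\psi_Q=\phi_Q(\rho-\sigma)-\frac12\sum_{Q'}\beta_{QQ'}(\theta_Q+\theta_{Q'})$$
have integral zero. By antisymmetry their locally finite sum is $\rho-\sigma$. They belong to $C_c^\infty(\operatorname{int}10Q)$ and satisfy $|\psi_Q|+\ell|\nabla\psi_Q|\le C$.

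By (F3) and scaling, $\psi_Q=\operatorname{div}Z_Q$ for a smooth field $Z_Q$ supported in $10Q$, with $|Z_Q|\le C\ell$ and $|\nabla Z_Q|\le C$. The cubes $10Q$ have bounded overlap, so $Z=\sum Z_Q$ satisfies (9.2).

For $0\le t\le1$ put $\rho_t=(1-t)\sigma+t\rho$ and $X_t=-Z/\rho_t$. Then $|X_t|\le Cr$ and $|\nabla X_t|\le C$ on $G$. Off $G$, extend $X_t$ by zero and $h$ by $u$. Both extensions are continuous, are $C$-Lipschitz on $G^c$, and have gradient at most $C$ on $G$. Splitting a segment at its first and last points in $G^c$ shows that both are $C$-Lipschitz on $\mathbb R^n$.

The flow $\Phi_t$ of $X_t$ is therefore $C$-bi-Lipschitz. It fixes every point of $G^c$ and is a diffeomorphism of $G$. Since $\partial_t\rho_t+\operatorname{div}(\rho_tX_t)=0$, the quantity $(\rho_t\circ\Phi_t)J\Phi_t$ is independent of $t$ on $G$. Hence
$$\tilde u=h\circ\Phi_1$$
is $C$-Lipschitz, equals $u$ off $G$, and has Jacobian $\sigma$ on $G$. Almost everywhere off $G$ we have $J\tilde u=Ju$ and $|Ju-1|\le\delta^{1/p}\le\gamma$. This proves Lemma 6.1, and with it Theorems 2.1, 2.2, and 2.3.
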